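# Optimal Travel Exponents for Gradient-Free Seeking of Stationary Points using Random Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance that a vehicle must travel to reach a point where an unknown cost has gradient norm at most $\varepsilon$ is considered. The dimension $n\ge3$ is fixed, the derivatives of the cost of a fixed order $r\ge2$ have a known bound, and the initial sublevel set lies in a known cube. We show that every controller, even a randomized one, needs a distance of order at least $\varepsilon^{-(n-2)/(n-2+2r)}$ on some smooth cost with a single critical point. For a point-mass vehicle, we propose a randomized algorithm that attains this bound in expectation, up to one logarithmic factor. It uses only sampled values of the cost and tolerates measurement noise of the largest possible order. Randomization is necessary, since the optimal deterministic exponent is $(n-2)/(n-2+r)$.

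## 1 Introduction

In this paper we ask how far a vehicle has to move in order to optimize a function that it can measure only at its own position. Distance determines the fuel spent and, when the speed is bounded, gives a lower bound on the duration of the search.

In Mayhew et al. (2007) a planar source-seeking problem is solved by a hybrid controller based on conjugate directions. In Melis et al. (2019) this design is extended to nonconvex costs on $\mathbb R^n$ without saddle points or spurious minima. A positive lower bound on the step size gives practical convergence under small noise, and the accuracy at steady state is described through the norm of the gradient (Theorem 11, Corollary 12 and Remark 13 there). The motion needed to reach a given accuracy is not quantified. We determine how small any redesign can make it.

Related problems have mostly been studied by counting evaluations. In Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023), the number of queries needed to find an almost stationary point in fixed dimension is bounded. The role of randomization in that model is studied in arXiv:2612.42959. Query lower bounds do not give distance lower bounds, because a short path can carry arbitrarily many samples. In Gupta et al. (2021) path lengths are bounded for gradient descent and gradient flow, and in Brown Kramer and Sabalka (2009) distance lower bounds are proved for motion among obstacles.

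Under the assumptions of Section 2, with $n\ge3$ and $r\ge2$ fixed, we prove that the least worst-case distance is of order $\varepsilon^{-\beta}$, where

$$\beta_{\rm ran}=\frac{n-2}{n-2+2r},\qquad \beta_{\rm det}=\frac{n-2}{n-2+r}$$

for randomized and deterministic controllers respectively. The randomized statement holds up to a factor $\log(1/\varepsilon)$. For a cost on $\mathbb R^3$ with bounded Hessian, the exponents are $1/5$ and $1/3$, whereas the usual descent argument gives $1$. The lower bounds hold inside the class of costs of Melis et al. (2019), for any vehicle dynamics.

The main contribution is the pair of randomized bounds. The deterministic upper bound is an adaptation of the Cut and Flow method of Bubeck and Mikulincer (2020). The deterministic lower bound is included to show that no method without randomization can match the proposed algorithm.

*Notation:* We denote by $\|\cdot\|$ the Euclidean norm, by $\|x\|_{\mathcal A}$ the distance from $x$ to a set $\mathcal A$, and by $\#X$ the cardinality of $X$. Logarithms are in base 2. Cubes are closed and parallel to the axes. For $x=(x',x_n)\in\mathbb R^{n-1}\times\mathbb R$, we call $x'$ the horizontal part and $x_n$ the height, and $e_n$ is the vertical unit vector. An $h$-net of a set is a subset that comes within distance $h$ of each of its points. The constants $c,C>0$ depend only on $n$ and $r$ and may change between occurrences. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

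## 2 Problem Formulation

Fix integers $n\ge3$ and $r\ge2$.

**Problem 1.** *Given $\varepsilon\in(0,1/2]$, steer the position $x$ of a vehicle from $x(0)=0$ to an $\varepsilon$-stationary point of an unknown cost $f:\mathbb R^n\to\mathbb R$, keeping the distance $\int\|\dot x\|\,dt$ as small as possible.*

We use the following assumptions:

- **(B0)** $f$ is of class $C^r$, and its partial derivatives of order $r$ are bounded by $1$ in absolute value;
- **(B1)** $\{x:f(x)\le f(0)\}\subset(-1,1)^n$;
- **(B2)** $f$ is of class $C^\infty$, has compact sublevel sets, and has exactly one critical point, which is a minimizer with positive definite Hessian.

The constants in (B0) and (B1) are normalizations. The upper bounds need only these two assumptions. The lower bounds remain true when (B2) is added, and (B2) implies the conditions (A0)–(A2) placed on the cost in Melis et al. (2019).

For the upper bounds, the vehicle is the point mass $\dot x=u$. It moves along a segment during each sampling period and then measures $f(x)+n_s$, with $|n_s|\le\bar n_s$. The noise may depend on the whole past, but not on future random draws. Computation and memory are not charged.

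For the lower bounds, we allow much more. A *deterministic controller* is any map that assigns to each cost $f$ a locally absolutely continuous path $x_f:[0,\infty)\to\mathbb R^n$, with $x_f(0)=0$, such that

$$f=\tilde f\ \text{ on a neighborhood of }x_f([0,t])\quad\Longrightarrow\quad x_{\tilde f}=x_f\ \text{ on }[0,t].\tag{1}$$

A *randomized controller* is a family of such maps indexed by a random seed, jointly measurable in the seed and the cost. Condition (1) permits any dynamics, any dependence on $\varepsilon$, and continuous noise-free measurement of all derivatives of $f$. We denote by $D_\varepsilon$ the distance traveled before the first visit to an $\varepsilon$-stationary point, with $D_\varepsilon=\infty$ if there is no such visit.

## 3 Cut and Flow and the Proposed Algorithm

### 3.1 Background

Cut and Flow, which builds on the separator idea of Llewellyn et al. (1989), maintains a box that a descent cannot leave. It samples a hyperplane through the box on a grid, and then descends from the best point until the cost is lower than anywhere on the hyperplane. Half of the box can then be discarded.

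In a unit box, sweeping a hyperplane at resolution $1/N$ takes a distance of order $N^{n-2}$. With interpolation, the uncertainty left between samples is of order $N^{-r}$, and descending by this amount takes a distance of order $N^{-r}/\varepsilon$. Balancing the two gives $\beta_{\rm det}$. We replace the sweep by a procedure of expected length $O(N^{(n-2)/2}\log N)$.

We use a standard interpolation estimate (see Conn et al. (2009)). Fix nodes in the unit cube on which interpolation by polynomials of degree at most $r-1$ is uniquely solvable. To *probe* a cube $K$ of side $s$ is to measure the cost at the corresponding nodes of $K$ and form the interpolant $P_K$. This takes a distance at most $Cs$. There is $\kappa=\kappa(n,r)\ge1$ such that, under (B0) and if $\bar n_s\le s^r$,

$$|P_K-f|\le\kappa s^r,\qquad\|\nabla P_K-\nabla f\|\le\kappa s^{r-1}\qquad\text{on }K.\tag{2}$$

Indeed, the Taylor polynomial $T$ of degree $r-1$ at the center of $K$ satisfies bounds of this form. The polynomial $P_K-T$ is at most $Cs^r$ in absolute value at the nodes, so (2) follows by rescaling and equivalence of norms.

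### 3.2 Proposed algorithm

Set $\sigma:=(n-2)/2$ and define the step size

$$\Delta:=\big(\varepsilon/(16\kappa)\big)^{1/(r-1)}.$$

The algorithm stores a cube $Q$ of side $R$ and a point $z\in Q$. When $R\ge2\Delta$, let $N$ be the largest power of two not exceeding $\max\{2,(R/\Delta)^{(r-1)/(r+\sigma)}\}$, and put

$$h:=R/N\ge\Delta,\qquad\eta:=\kappa h^r,\qquad M:=\lceil N^{\sigma}\log N\rceil.$$

Repeated halving of $Q$ produces *dyadic cubes* of sides $R/2,R/4,\dots,h$. Those of side $h$ are called *cells*. We write $N_qh$ for the side of a dyadic cube $q$. For a probed cell $K$, let $v(K)$ be the minimum of $P_K$ on $K$, attained at $y(K)$.

A *random line* has a uniformly distributed direction. It passes through a uniform point of the $(n-1)$-dimensional disc of radius $\sqrt nR$ that is orthogonal to this direction and has the same center as $Q$.

Three procedures are used. Ties are broken by a fixed measurable rule.

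> **Descent step.** Probe the cube $K$ of side $\Delta$ centered at $z$. Let $y$ minimize $P_K(y)+\frac\varepsilon2\|y-z\|$ subject to $\|y-z\|\le\Delta/2$. If $\|y-z\|<\Delta/2$, move to $y$ and halt the whole algorithm. Otherwise set $z\leftarrow y$.
>
> **Undercut$(\mathcal S)$**, for a nonempty set $\mathcal S$ of probed cells. Let $K$ minimize $v$ on $\mathcal S$, and take a measurement $\hat f$ at $z$. If $v(K)\le\hat f-2\eta$, set $z\leftarrow y(K)$. Then make $\lceil72\eta/(\varepsilon\Delta)\rceil$ descent steps.
>
> **Visit$(K)$**, for a cell $K$. If $K$ is already probed, do nothing. Otherwise probe it, and call it *low* if $v(K)\le\bar v$. If it is low and is not contained in a sealed cube:
>
> (a) add $K$ to $X$;
>
> (b) declare *sealed* every dyadic cube $q\supseteq K$ that now contains exactly $N_q^{n-1}$ cells of $X$ (this includes $K$ itself);
>
> (c) for each cube $q$ sealed in (b), make a round trip from $K$ through all cells that meet $\partial q$, calling Visit on each.

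> **Alg. 1.** Start with $Q=[-1,1]^n$ and $z=0$. While $R\ge2\Delta$, perform the following *stage*.
>
> 1. Probe a cell containing $z$ and all cells met by $M$ independent random lines. Apply Undercut to these cells.
> 2. Discard the probes and all seals, and set $X\leftarrow\emptyset$. Take a measurement $\hat f$ at $z$ and set $\bar v\leftarrow\hat f+2\eta$. Call Visit on a cell containing $z$.
> 3. Apply Undercut to the cells probed in line 2.
> 4. Replace $Q$ by a sealed cube containing $z$.
>
> Once $R<2\Delta$, make descent steps until the algorithm halts.

The *deterministic variant* takes $\sigma:=n-2$ and omits line 1. In line 2 it seals the $2^n$ dyadic cubes of side $R/2$ and probes the cells that meet their boundaries.

**Remark 1.** Line 1 is the random warm start of Aldous (1983), with lines in place of points. It makes the current sublevel set unlikely to be met by a further random line.

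**Remark 2.** A set that few lines meet can still contain many cells, as a small solid ball does. For this reason, Visit stops exploring a cube once the effort spent inside it is comparable to the cost of sweeping its boundary. This is a rent-or-buy rule at every scale, similar to that of Meyerson (2005). The rule also keeps $X$ spread out, so that the energy method for projections (see Mattila (1990)) converts a small hitting probability into a bound on $\#X$.

**Theorem 3.** *Let (B0) and (B1) hold, let $\varepsilon\in(0,1/2]$, and suppose that*

$$\bar n_s\le\Delta^r=\big(\varepsilon/(16\kappa)\big)^{r/(r-1)}.\tag{3}$$

*Then the point-mass vehicle driven by Alg. 1 always halts at an $\varepsilon$-stationary point after finitely many samples. Its expected total distance is at most*

$$C\,\varepsilon^{-\beta_{\rm ran}}\log(1/\varepsilon).$$

*The deterministic variant also halts at an $\varepsilon$-stationary point, after a distance at most $C\varepsilon^{-\beta_{\rm det}}$.*

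The proof first shows that each stage confines the descent to a smaller cube, and then bounds the expected length of a stage. It is given in the Appendix.

## 4 Optimality Analysis

The next result shows that no controller can improve the exponent of Alg. 1.

**Theorem 4.** *There are $c,\varepsilon_0>0$, depending only on $n$ and $r$, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every randomized controller, some cost satisfying (B0)–(B2) has*

$$\mathbb P\big(D_\varepsilon\ge c\,\varepsilon^{-\beta_{\rm ran}}\big)\ge\tfrac12.$$

Without randomization, the distance is polynomially larger.

**Theorem 5.** *There are $c,\varepsilon_0>0$, depending only on $n$ and $r$, such that, for every $\varepsilon\in(0,\varepsilon_0]$ and every deterministic controller, some cost satisfying (B0)–(B2) has $D_\varepsilon\ge c\,\varepsilon^{-\beta_{\rm det}}$.*

Both proofs, given in the Appendix, place the minimizer at the end of a long and narrow valley. Hidden paths are a classical device in query lower bounds, see Aldous (1983), Vavasis (1993) and Aaronson (2006). The use of one coordinate as a clock is taken from Zhang (2006). Here that coordinate has a second role: the valley floor descends while the surrounding terrain rises, which prevents saddle points from forming along the rim.

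**Remark 6.** Once a selection of its set-valued jump map is fixed, the controller of Melis et al. (2019) satisfies (1). Theorem 5 therefore applies to it for every tuning and every rule for updating the directions. Theorem 4 applies if the directions or the initialization are randomized.

## 5 About the Noise Margin

The noise margin in Corollary 12 of Melis et al. (2019) vanishes faster than any power of the smallest step size, while the margin (3) is polynomial. The familiar limit on differentiating noisy data shows that its order cannot be improved under (B0) and (B1).

**Proposition 7.** *Let $0<\bar n_s<1/8$. For every randomized algorithm that uses only sampled values, there are a cost satisfying (B0) and (B1) and an admissible noise such that the probability of halting at an $\varepsilon$-stationary point is at most $C\big(\varepsilon\,\bar n_s^{-(r-1)/r}\big)^{1/2}$.*

**Remark 8.** Consider $r=2$ and small $\bar n_s$. By Theorem 3 and Proposition 7, the best tolerance that can be guaranteed is of order $\bar n_s^{1/2}$. By Theorems 3 and 4, the least worst-case expected distance needed to reach it is of order $\bar n_s^{-(n-2)/(2n+4)}$, up to a logarithmic factor. Since Theorem 4 allows exact derivatives, neither noise satisfying (3) nor the lack of a gradient sensor changes the travel exponent.

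## 6 Conclusion

The exponent of the distance needed to reach an almost stationary point has been determined for each fixed $n\ge3$ and $r\ge2$, with and without randomization. Excluding saddle points and spurious minima does not lower it. A factor $\log(1/\varepsilon)$ remains between the randomized bounds, and the dependence of the constants on $n$ and $r$ has not been tracked. Alg. 1 solves a reaching problem for a point mass, and no Lyapunov stability property is claimed for it. Matching upper bounds for vehicles with a bounded turning rate are left for future work.

## Appendix

### Proof of Theorem 3

Call $(Q,z)$ a *trap* if $z\in Q$ and $f(x)>f(z)$ whenever $0<\|x\|_Q\le\Delta/2$. The initial pair is a trap by (B1). All probed cubes have side at least $\Delta$, so (2) applies to them. Moreover, $\bar n_s\le\eta$.

**Lemma 9.** *If a descent step halts, it does so at an $\varepsilon$-stationary point. Otherwise it preserves traps, and*

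$$f(y)\le f(z)-\frac{\varepsilon\Delta}8,\qquad f(y)\le f(x)+\frac{\varepsilon\Delta}8\quad\text{whenever }\|x-z\|\le\frac\Delta2.\tag{4}$$

*If Undercut$(\mathcal S)$ starts from a trap and does not halt, it preserves the trap, never increases $f(z)$, and ends with*

$$f(z)\le m(\mathcal S)-5\eta,\qquad m(\mathcal S):=\min_{K\in\mathcal S}\min_Kf.\tag{5}$$

*Proof.* At an interior minimizer $y$ we have $\|\nabla P_K(y)\|\le\varepsilon/2$, because the penalty is $\varepsilon/2$-Lipschitz. By (2), $\|\nabla f(y)\|\le\varepsilon/2+\varepsilon/16$.

At a boundary minimizer we have $P_K(y)\le P_K(z)-\varepsilon\Delta/4$, and $P_K(y)\le P_K(x)$ throughout the ball. Since $2\kappa\Delta^r=\varepsilon\Delta/8$, (4) follows. As $\|y-z\|=\Delta/2$ and $f(y)<f(z)$, the trap property forces $y\in Q$, and $(Q,y)$ is a trap.

In Undercut, a jump to $y(K)\in Q$ satisfies $f(y(K))\le v(K)+\eta\le\hat f-\eta\le f(z)$. If there is no jump, then $f(z)\le v(K)+3\eta$. In both cases the descent steps start from a value at most $v(K)+3\eta\le m(\mathcal S)+4\eta$. By (4), they lower it by at least $9\eta$. ∎

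**Lemma 10.** *A stage that starts from a trap and does not halt is well defined. It ends with a trap whose cube has side at most $R/2$.*

*Proof.* Line 2 terminates because each cell is probed at most once. Let $U$ be the union of the sealed cubes at its end, and let $z_1$ be the value of $z$ during line 2. By construction:

- every low cell is contained in $U$;
- every cell meeting the boundary of a sealed cube has been probed;
- a probed cell $K$ containing a point with $f\le f(z_1)$ is low, since $v(K)\le f(z_1)+\eta\le\bar v$.

In particular, the first cell is low and $z_1\in U$. The cell minimizing $v$ is then low as well, so $z\in U$ after the possible jump in line 3.

If $q$ is a dyadic cube, $x\in Q$ and $0<\|x\|_q\le\Delta/2$, then any cell containing $x$ meets $\partial q$. This holds because cells disjoint from $q$ are at distance at least $h\ge\Delta$ from it. Hence a descent step in line 3 that leaves a sealed cube lands in a probed cell. That cell is low, so $z$ stays in $U$. In the deterministic variant, simply $U=Q$.

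Thus line 4 finds a sealed cube $q\ni z$. Let $0<\|x\|_q\le\Delta/2$. If $x\notin Q$, then $f(x)>f(z)$ because $(Q,z)$ is a trap. If $x\in Q$, then $x$ lies in a probed cell and $f(x)>f(z)$ by (5). ∎

**Lemma 11.** *Let $X$ be a set of cells such that each dyadic cube $q$ contains at most $N_q^{n-1}$ of them. Then a random line meets a cell of $X$ with probability at least $c\,\#X/(N^{n-1}\log N)$.*

*Proof.* Assume $X\ne\emptyset$, and let $Z$ count the cells of $X$ whose inscribed balls meet the line. For every direction, a given ball is met with conditional probability $\pi_0:=(2\sqrt nN)^{1-n}$. Hence $\mathbb EZ=\pi_0\#X$.

Consider two cells whose centers are at distance $dh$, where $d\ge1$. Both balls can be met only if the angle between the line and the segment joining the centers has sine at most $1/d$. Both are therefore met with probability at most $C\pi_0d^{1-n}$.

Fix one cell. The cells with $2^j\le d<2^{j+1}$ lie in at most $C$ dyadic cubes of side $\min\{2^j,N/2\}h$, so at most $C2^{j(n-1)}$ of them belong to $X$. Only $C\log N$ values of $j$ occur. It follows that $\mathbb EZ^2\le C\pi_0\#X\log N$. The claim follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

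We now bound the expected length of one stage, conditionally on the past. A line meets at most $CN$ cells, and their union is connected, so probing them takes a distance at most $CR$. Each Undercut takes at most $C(R+\eta/\varepsilon)$.

In line 2, no cell of an already sealed cube is added to $X$. Hence $X$ satisfies the hypothesis of Lemma 11, and each cube is sealed at most once. The cells meeting $\partial q$ have a connected union, and there are at most $CN_q^{n-1}$ of them. Excluding the round trips of nested calls, the round trip for $q$ can thus be made with length at most $ChN_q^{n-1}$, by following a spanning tree.

Sealed cubes of the same size have no cell in common, and each contains $N_q^{n-1}$ cells of $X$. There are $\log N$ sizes. Line 2 therefore takes a distance at most

$$CR+Ch\,\#X\log N.\tag{6}$$

For a line $L$, let $\phi(L)$ be the minimum of $f$ over the cells it meets, or $+\infty$ if it meets none. Let $L_1,\dots,L_M$ be the lines drawn in line 1. By (5), each $K\in X$ satisfies

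$$\min_Kf\le\bar v+\eta\le f(z_1)+4\eta<\min_{1\le i\le M}\phi(L_i).$$

Set $X=\emptyset$ if the algorithm halts in line 1. Let $L_0$ be a further random line, independent of the run. If it meets a cell of $X$, then $\phi(L_0)<\phi(L_i)$ for all $i\ge1$. The function $\phi$ does not depend on the noise in this stage, so by symmetry this event has probability at most $1/(M+1)$. Lemma 11 gives

$$\mathbb E\,\#X\le CN^{n-1}\log N/M.$$

With (6) and the choice of $M$, the expected length of the stage is at most

$$CR\Big(M+\frac{N^{n-2}\log^2N}M\Big)+C\frac\eta\varepsilon\le CRN^\sigma\log N+C\frac\eta\varepsilon.$$

For the deterministic variant, the length is at most $CRN^\sigma+C\eta/\varepsilon$.

In both cases, $N$ is within a factor $2$ of $(R/\Delta)^{(r-1)/(r+\sigma)}$, and $R\le2$. Therefore

$$\frac\eta\varepsilon=\frac R{16}\Big(\frac R\Delta\Big)^{r-1}N^{-r}\le CRN^\sigma,\qquad N^\sigma\le C\varepsilon^{-\sigma/(r+\sigma)}.$$

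The exponent $\sigma/(r+\sigma)$ equals $\beta_{\rm ran}$ or $\beta_{\rm det}$, according to the variant. Since $R$ at least halves at each stage, there are finitely many stages and their lengths sum to the stated bounds.

Finally, let $z_0,z_1,\dots$ denote the iterates of the last descent. They stay in a cube of side less than $2\Delta$. If $k>j$ and $\|z_k-z_j\|\le\Delta/2$, then (4) gives

$$f(z_{j+1})\le f(z_k)+\frac{\varepsilon\Delta}8\le f(z_{j+1})-(k-j-2)\frac{\varepsilon\Delta}8,$$

so $k\le j+2$. The cube is covered by $C$ sets of diameter at most $\Delta/2$, each containing at most three iterates. The algorithm thus halts within $C$ steps, at an $\varepsilon$-stationary point by Lemma 9. ∎

### The valley costs

From now on, $h>0$ is a small parameter and $\ell\ge2$ is an integer. In $\mathbb R^{n-1}$, take an equilateral triangle of side $1/2$ with a vertex at the origin. Let $B_0,B_1,B_2$ be the closed balls of radius $1/100$ about its vertices, with $B_0$ centered at $0$. Indices of these balls are read modulo $3$. Points of different balls are between $0.48$ and $0.52$ apart. Each ball is at distance more than $0.4$ from the convex hull of the other two.

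Given points $p_i=(a_i,H_i)$, write $S_i:=[p_{i-1},p_i]$ for $i\ge1$. The chain $(p_0,\dots,p_k)$ is *admissible* if:

- $p_0=(0,10)$ and $a_i\in B_i$ for all $i$;
- $H_i-H_{i-1}\ge1/(2\ell)$ for $i\ge1$, and $H_k\le11$;
- $S_i$ and $S_j$ are more than $h$ apart whenever $|i-j|\ge2$.

**Lemma 12.** *There is $h_0>0$ such that, for $h\le h_0$ and $\ell\ge2$, each admissible chain $(p_0,\dots,p_k)$ determines a function $g_k$ with the following properties.*

1. *It satisfies (B2), and $\{g_k\le g_k(0)\}\subset(-12,12)^n$.*
2. *Its derivatives of order $r$ are bounded by $Ch^{-r}$.*
3. *$\|\nabla g_k(x)\|\ge c/\ell$ whenever $\|x-p_k\|\ge h/2$.*
4. *If $(p_0,\dots,p_{k+1})$ is also admissible, then $g_{k+1}=g_k$ at all points farther than $h/2$ from $S_{k+1}$.*

*Proof.* **The background.** Fix a smooth convex function $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Put

$$\varrho(x):=\sqrt{h^2+\|x\|^2},\qquad b:=\varrho+\chi(2x_n-4-\varrho).$$

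Then $b(x)\ge\|x\|$, and the derivatives of $b$ of order $1\le j\le r$ are bounded by $Ch^{1-j}$. We have $\nabla b=(1-\chi')x/\varrho+2\chi'e_n$, where $\chi'\in[0,1]$ vanishes for $x_n\le0$. Consequently

$$\frac{\|x\|}{2\varrho}\le\|\nabla b\|\le2,\qquad\nabla b\cdot(x',0)\ge0.\tag{7}$$

Moreover, $\nabla b=2e_n$ when $\|x'\|\le1$ and $x_n\ge8$.

**The curve.** Add to the chain a vertical edge from $-2e_n$ to $p_0$, and a vertical edge of length $h/4$ above $p_k$. Parametrize this polygon by arc length as $\Gamma$, with $\Gamma(s)=se_n$ for $s\le10$. Define $s_k$ by $\Gamma(s_k)=p_k$, and let $I:=(-2,s_k+h/4)$.

Nonadjacent edges are at least $3h/4$ apart. For the first edge, this holds because its nearest point to any $S_j$ is $p_0\in S_1$, and $p_0$ is horizontally far from $S_2$. For the last edge, it holds because that edge stays within $h/4$ of $p_k$ and is horizontally far from the edge preceding $S_k$.

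All edges point upward, and consecutive horizontal projections turn by less than $125^\circ$. Consecutive unit directions therefore have inner product at least $-3/4$. In particular, both have component at least $1/3$ along their normalized sum.

Extend $\Gamma$ linearly beyond its ends. Let $\gamma$ be its convolution with a fixed smooth, even probability density rescaled to have support in $[-h/16,h/16]$. Then $\|\gamma-\Gamma\|\le h/16$, and $\gamma=\Gamma$ at parameters at least $h/16$ from every corner. With dots denoting derivatives in $s$,

$$\tfrac13\le\|\dot\gamma\|\le1,\qquad\dot\gamma_n\ge\frac1{4\ell},\qquad\|\gamma^{(j)}\|\le Ch^{1-j}\quad(1\le j\le r+1).$$

Furthermore,

$$\|\gamma(s)-\gamma(t)\|\ge\tfrac15\min\{|s-t|,h\}\qquad(s,t\in I).\tag{8}$$

For $|s-t|\le h$, at most two consecutive directions are involved, and (8) follows by projecting on their sum. For $|s-t|>h$, the same projection or the separation of nonadjacent edges gives $\|\Gamma(s)-\Gamma(t)\|\ge h/3$, and smoothing loses at most $h/8$.

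**The tube.** Choose a constant $\delta\in(0,1/16]$ with $11\delta h\sup\|\ddot\gamma\|\le1/18$. Let

$$\mathcal T:=\{\gamma(s)+y:\ s\in I,\ y\perp\dot\gamma(s),\ \|y\|<\delta h\}.$$

The representation of a point $x\in\mathcal T$ is unique. Indeed, two parameters for $x$ differ by less than $10\delta h$, by (8). Both are critical points of $t\mapsto\|x-\gamma(t)\|^2$, which is strictly convex between them by the choice of $\delta$.

By the implicit function theorem, $\mathcal T$ is open and $s,y$ are smooth functions of $x$, with

$$\nabla s=\frac{\dot\gamma}{\|\dot\gamma\|^2-y\cdot\ddot\gamma},\qquad\tfrac12\le\nabla s\cdot\dot\gamma\le2,\qquad\nabla\|y\|^2=2y.$$

Differentiating the first formula repeatedly shows that the derivatives of $s$ and $y$ of order $1\le j\le r$ are bounded by $Ch^{1-j}$. On $\mathcal T$ we have $\|x'\|<1$ and $-2<x_n<12$, hence $b\le21$.

**The cost.** Fix a smooth function $\psi$ that vanishes on $(-\infty,0]$, has $\psi''>0$ on $(0,\infty)$, and satisfies $\psi(1)=40$. With $A:=40/\delta^2$, define

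$$V(s):=-\gamma_n(s)-3+\psi(-1-s)+\psi\Big(\frac{8(s-s_k)}h-1\Big),\qquad w:=V(s)+\frac{A\|y\|^2}{h^2}.$$

Set $g_k:=b-\chi(b-w)$ on $\mathcal T$ and $g_k:=b$ elsewhere.

All limit values of $w$ at the boundary of the coordinate domain are at least $25$. Thus $\{w\le22\}$ is a compact subset of $\mathcal T$, and $g_k=b$ outside it. It follows that $g_k$ is smooth and has compact sublevel sets. The inclusion in item 1 holds because $g_k(0)\le b(0)=h$. Item 2 follows from the chain rule.

For item 4, the two constructions agree for $s\le s_k-h/16$. The remaining parts of both tubes lie within $h/4+h/16+\delta h<h/2$ of $S_{k+1}$.

**The gradient.** By (7), there is a constant $c_0>0$ such that $\|\nabla b\|\ge c_0$ when $\|x\|\ge h/\sqrt A$. This covers all points outside $\mathcal T$. On $\mathcal T$, put $\mu:=\chi'(b-w)\in[0,1]$, so that

$$\nabla g_k=(1-\mu)\nabla b+\mu\Big(\dot V\,\nabla s+\frac{2Ay}{h^2}\Big).$$

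The two terms in the last parentheses are orthogonal. We distinguish three parts of the tube.

*(i) $s<-1$.* Here $s=x_n$, $\partial_nb\le-1/2$ and $\dot V\le-1$. Hence $\partial_ng_k\le-1/2$.

*(ii) $-1\le s\le s_k+h/8$.* Here $V\le-2$ and $\dot V=-\dot\gamma_n$. If $\mu=1$, then $|\nabla g_k\cdot\dot\gamma|\ge\dot\gamma_n/2\ge1/(8\ell)$. If $\mu<1$, then $w>b-1\ge-1$, so $\|y\|>h/\sqrt A$. For small $h$, three cases remain.

- If $\mu\ge h$, then $\|\nabla g_k\|\ge2\sqrt A-2\ge1$.
- If $\mu<h$ and $s\ge9$, then $\nabla b=2e_n$. Hence $\nabla g_k\cdot\dot\gamma\ge(2-4\mu)\dot\gamma_n\ge1/(4\ell)$.
- If $\mu<h$ and $s<9$, then $y=(x',0)$ and $\dot V\nabla s=-e_n$. By (7), $\|\nabla g_k\|\ge(1-\mu)c_0-\mu\ge c_0/2$.

*(iii) $s>s_k+h/8$.* These points are at distance less than $h/2$ from $p_k$, so item 3 is proved. The curve is vertical here, and

$$\nabla g_k=\frac{2A\mu}{h^2}\,y+\big(2(1-\mu)+\mu\dot V\big)e_n.$$

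A critical point must have $\mu>0$, $y=0$ and $\dot V(s)\le0$. Since $\ddot V>0$ on this interval, the last condition gives $V(s)\le V(s_k+h/8)\le-2$. Therefore $\mu=1$ and $\dot V(s)=0$.

There is exactly one such $s$, because $\dot V$ increases strictly from $-1$ to a positive value. Near the corresponding point, $g_k=w$, whose Hessian is positive definite. This proves (B2). ∎

### Proof of Theorem 4

We first describe a construction that serves both lower bounds. Let $\sigma=(n-2)/2$ for Theorem 4 and $\sigma=n-2$ for Theorem 5. Put $\ell:=\lfloor\theta h^{-\sigma}\rfloor$, with a small constant $\theta\in(0,1)$ to be chosen.

By Lemma 12, there are constants $c_1,c_2>0$ such that $f_k(x):=c_1h^rg_k(12x)$ satisfies (B0)–(B2), and

$$\|\nabla f_k(x)\|\ge c_2h^{r+\sigma}\qquad\text{when }\|12x-p_k\|\ge h/2.$$

Define $h$ by $c_2h^{r+\sigma}=2\varepsilon$. For small $\varepsilon$ we have $h\le h_0$ and $\ell\ge\max\{2,c\,\varepsilon^{-\sigma/(r+\sigma)}\}$. From now on, positions are multiplied by $12$, and we speak of the trajectory for $g_k$.

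Fix a deterministic controller and a constant $\lambda\in(0,1/10]$. We build the chain in rounds $k=0,\dots,\ell-1$. At the start of round $k$, the chain $(p_0,\dots,p_k)$ is admissible, and arcs $\alpha_0,\dots,\alpha_{k-1}$ form an initial part of the trajectory for $g_k$. The round has two steps.

1. If the vehicle is at horizontal distance at least $1/5$ from $a_k$, let $\alpha_k$ be the next arc of length $\lambda$ of this trajectory. Otherwise $\alpha_k$ is empty. If the length $\lambda$ is never completed, $\alpha_k$ is the whole remaining trajectory and all later arcs are empty.
2. Choose $p_{k+1}$, respecting the conditions on $a_{k+1}$ and $H_{k+1}$. The round is *clean* if $S_{k+1}$ is more than $h$ away from $\alpha_0,\dots,\alpha_k$ and from $S_1,\dots,S_{k-1}$. If it is not clean, the construction stops.

After a clean round, the longer chain is admissible. By item 4 of Lemma 12 and by (1), the arcs are also an initial part of the trajectory for $g_{k+1}$. The next round is thus well defined.

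Suppose that all rounds are clean. Then the arcs stay more than $h$ away from $p_\ell$, so they contain no $\varepsilon$-stationary point of the final cost. Since $\|a_{k+1}-a_k\|\ge0.48$, the vehicle moves in at least one of any two consecutive rounds, unless its trajectory is already exhausted. In either case,

$$D_\varepsilon\ge\frac\lambda{12}\lfloor\ell/2\rfloor\ge c\,\varepsilon^{-\sigma/(r+\sigma)}\qquad\text{for the cost }f_\ell.\tag{9}$$

To prove Theorem 4, fix the seed of the controller. Take $\lambda=1/10$ and $H_i=10+i/\ell$, and let $a_1,\dots,a_\ell$ be independent, with $a_i$ uniform in $B_i$. Let $p(\tau)$, for $\tau\in[0,\ell]$, interpolate the points $p_i$ linearly. Its horizontal part is $0.52$-Lipschitz in $\tau$.

Put $W_k:=\alpha_k\cup S_{k-1}$, omitting the segment when $k<2$. If some round is not clean, then there is a round $k$ that was reached and for which $W_k$ comes within $h$ of $p([k,\ell])$.

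Condition on $a_1,\dots,a_k$. This determines whether round $k$ is reached and, if it is, the set $W_k$. That set has an $h$-net with at most $C/h$ points, and it is at horizontal distance at least $1/10$ from $a_k$.

Let $x$ be a point of the net, and suppose that $\|x-p(\tau)\|\le2h$ for some $\tau\in[k,\ell]$. For small $h$, this requires

$$\tau\ge k+\tfrac1{10},\qquad|10+\tau/\ell-x_n|\le2h.$$

These conditions define a subinterval of $[k,\ell]$ of length at most $4\ell h$. Take an $h$-net of it with at most $4\ell+1$ points. At one of these parameters, the horizontal part of $p$ must be within $3h$ of $x'$.

For each fixed $\tau\ge k+1/10$, the horizontal part of $p(\tau)$ is a convex combination in which some $a_j$ with $j>k$ has weight at least $1/10$. Its conditional density is therefore at most $C$. Thus $x$ is within $2h$ of $p([k,\ell])$ with conditional probability at most $C\ell h^{n-1}$.

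Summing over the points of the net and over the rounds gives

$$\mathbb P(\text{some round is not clean})\le\ell\cdot\frac Ch\cdot C\ell h^{n-1}\le C\ell^2h^{n-2}\le C\theta^2.$$

Choose $\theta$ so that this is at most $1/2$. The estimate holds for every seed. By Fubini's theorem, there is a fixed chain for which all rounds are clean with probability at least $1/2$ over the seed. This chain is admissible, and (9) proves the theorem. ∎

### Proof of Theorem 5

We use the same rounds with $\sigma=n-2$, and choose the vertices adaptively. The height $H_{k+1}$ is fixed before round $k$, and the following property is maintained.

> $(\mathrm I_k)$ For $a$ uniform in $B_{k+1}$, the segment from $p_k$ to $(a,H_{k+1})$ comes within $h$ of one of $\alpha_0,\dots,\alpha_{k-1},S_1,\dots,S_{k-1}$ with probability at most $1/4$.

Property $(\mathrm I_0)$ holds trivially with $H_1:=10+1/(2\ell)$. Assume $(\mathrm I_k)$.

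The arc $\alpha_k$ has an $h$-net with at most $\lambda/h+1$ points, each at horizontal distance at least $1/10$ from $a_k$. The segment can pass within $2h$ of such a point only if $a-a_k$ makes an angle at most $Ch$ with a prescribed direction in $\mathbb R^{n-1}$. This has probability at most $Ch^{n-2}$.

As $n\ge3$, we can fix $\lambda$ so that $C(\lambda/h+1)h^{n-2}\le1/4$ for all small $h$. Together with $(\mathrm I_k)$, this shows that at least half of the points $a\in B_{k+1}$, in measure, make round $k$ clean.

Next we choose $H_{k+2}$. Let $\mathcal N_k$ be the union of fixed $h$-nets of $\alpha_0,\dots,\alpha_k,S_1,\dots,S_k$, so that $\#\mathcal N_k\le C\ell/h\le C\theta h^{1-n}$. Call a bounded open interval $J$ *crowded* if more than $\sqrt\theta\,h^{1-n}|J|$ points of $\mathcal N_k$ have height in $J$. Let $\Omega_k$ be the union of the crowded intervals. These sets are open and increase with $k$.

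Every compact subset of $\Omega_k$ is covered by finitely many crowded intervals with overlap at most two. Hence $\Omega_k$ has measure at most $C\sqrt\theta$, which is at most $1/4$ for small $\theta$.

Let $H_{k+2}$ be the least number outside $\Omega_k$ that is at least $H_{k+1}+1/(2\ell)$. The intervals skipped in this way up to round $k$ are disjoint subsets of $\Omega_k$. Therefore

$$H_{k+2}\le10+\frac{\ell+1}{2\ell}+\frac14\le11.$$

Put $d:=H_{k+2}-H_{k+1}\le1$. The interval $(H_{k+1}-3h,H_{k+2}+3h)$ contains $H_{k+2}$, so it is not crowded. It thus contains the heights of at most $\sqrt\theta\,h^{1-n}(d+6h)$ points of $\mathcal N_k$.

Let $a\in B_{k+1}$ and $\tilde a\in B_{k+2}$ be independent and uniform. Parametrize the segment from $(a,H_{k+1})$ to $(\tilde a,H_{k+2})$ by $[0,1]$. Its height is within $2h$ of a given number on a parameter interval of length at most $\min\{1,4h/d\}$. Such an interval has an $h$-net with at most $C/(d+h)$ points. At each fixed parameter, the horizontal part has density at most $C$.

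As in the previous proof, the segment therefore passes within $2h$ of a given point with probability at most $Ch^{n-1}/(d+h)$. It passes within $2h$ of $\mathcal N_k$ with probability at most $C\sqrt\theta$, and we choose $\theta$ so that this is at most $1/16$.

By Markov's inequality, at most a quarter of the points $a\in B_{k+1}$, in measure, violate $(\mathrm I_{k+1})$. Hence some choice of $a_{k+1}$ both makes round $k$ clean and ensures $(\mathrm I_{k+1})$. By induction all rounds are clean, and (9) proves the theorem. ∎

### Proof of Proposition 7

Let $d:=(2\bar n_s)^{1/r}$ and consider

$$f_\varphi(x):=\tfrac14\|x\|^2+\bar n_s\sin(x_1/d+\varphi),\qquad\varphi\in[0,2\pi].$$

These costs satisfy (B0) and (B1). Let the noise cancel the second term, so that the run does not depend on $\varphi$. A halting point $x$ is $\varepsilon$-stationary only if $\cos(x_1/d+\varphi)$ lies in an interval of length $2\varepsilon d/\bar n_s$ determined by $x$. For uniform $\varphi$, this has probability at most $C(\varepsilon d/\bar n_s)^{1/2}$. Averaging over the seed gives a fixed $\varphi$ with the stated bound. ∎

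## References

Aaronson, S. (2006). Lower bounds for local search by quantum arguments. *SIAM Journal on Computing*, 35(4), 804–824.

Aldous, D. (1983). Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 11(2), 403–413.

Brown Kramer, J. and Sabalka, L. (2009). Multidimensional online robot motion. arXiv:0903.4696.

Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. *Conference on Learning Theory*. arXiv:2001.02968.

Conn, A.R., Scheinberg, K., and Vicente, L.N. (2009). *Introduction to Derivative-Free Optimization*. SIAM.

*Finding Stationary Points in Fixed Dimension: The Optimality of Gradient Descent and the Power of Randomization*. Preprint, arXiv:2612.42959.

Gupta, C., Balakrishnan, S., and Ramdas, A. (2021). Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22. arXiv:1908.01089.

Hollender, A. and Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. *Conference on Learning Theory*. arXiv:2310.09157.

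Llewellyn, D.C., Tovey, C., and Trick, M. (1989). Local optimization on graphs. *Discrete Applied Mathematics*, 23(2), 157–178.

Mattila, P. (1990). Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana University Mathematics Journal*, 39(1), 185–198.

Mayhew, C.G., Sanfelice, R.G., and Teel, A.R. (2007). Robust source-seeking hybrid controllers for autonomous vehicles. *American Control Conference*.

Melis, A., Sanfelice, R.G., and Marconi, L. (2019). A hybrid control algorithm for gradient-free optimization using conjugate directions. arXiv:1911.07803.

Meyerson, A. (2005). The parking permit problem. *IEEE Symposium on Foundations of Computer Science*.

Vavasis, S.A. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3(1), 60–80.

Zhang, S. (2006). New upper and lower bounds for randomized and quantum local search. *ACM Symposium on Theory of Computing*.
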